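\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\epsilon{\varepsilon}
\def\phi{\varphi}
\def\bigoh{\mathcal{O}}
\def\lmin{\lambda_{\min}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark1}[theorem]{Remark}
\newenvironment{remark}{\begin{remark1} \rm}{\end{remark1}}

\title{The optimal trade-off between the size of a preconditioner
       and the number of iterations for computing minimal-norm solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how much a preconditioner with a given number of bits can accelerate the conjugate gradient method. Let $A_{m\times n}$ be a full-rank matrix with $m<n$ and condition number at most $\kappa$, and suppose that a preconditioner for $AA^*$ may occupy $Bm^2$ bits, encoded in any way, where $B\ge1/\log(\kappa)$. For large $m$, the least worst-case number of iterations that yields the minimal-norm solution of $Ap=b$ to relative precision $\epsilon$ is, up to constant factors,
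\[
\Bigl(1+\frac{\log(1/\epsilon)}{\log(\kappa)+B}\Bigr)\,
\exp\Bigl(\Theta\bigl(\sqrt{\log(\kappa)/B}\bigr)\Bigr).
\]
Thus, one bit per entry already makes the number of iterations subpolynomial in $\kappa$, and the threshold for subpolynomial behavior is $m^2/\log(\kappa)$ bits in all. The preconditioner can be constructed within the memory that it occupies. For polynomially conditioned systems, this gives a solver that retains $o(m^2)$ bits and makes $\kappa^{o(1)}$ passes over the matrix.
\end{abstract}

\section{Introduction}

Given a full-rank matrix $A_{m\times n}$ with $m<n$ and a vector $b_{m\times1}$, we seek a vector $x$ with $\|x-p\|\le\epsilon\,\|p\|$, where $p$ is the solution of $Ap=b$ whose Euclidean norm is least. If $A$ has condition number $\kappa$, then the conjugate gradient method takes $\bigoh(\kappa\log(1/\epsilon))$ iterations. In high dimensions, no method that relies solely on products with $A$ and $A^*$ does better~\cite{dem,shamir}.

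Tygert's algorithm~\cite{tygert}, through its use of~\cite{rokhlin-tygert}, removes the dependence on $\kappa$ by first computing an $m\times m$ preconditioner from a random sketch of $A$. The condition number then reappears in the size of the preconditioner, whose entries carry on the order of $\log(\kappa)$ bits each. We ask what the best preconditioner of any given size can achieve.

Let $t(A,M,\epsilon)$ be the number of conjugate gradient iterations with the positive definite preconditioner $M$ that guarantees relative precision $\epsilon$ for every $b$. A format occupying $Bm^2$ bits can describe at most $2^{Bm^2}$ preconditioners, whether they are sparse, factored, hierarchical, or stored in low precision. We therefore define
\begin{equation}
\label{defT}
T(m,\kappa,\epsilon,B)=\min_{|\mathcal M|\le2^{Bm^2}}\ \max_{\cond(A)\le\kappa}\ \min_{M\in\mathcal M}\ t(A,M,\epsilon),
\end{equation}
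where $\mathcal M$ ranges over sets of positive definite $m\times m$ matrices. Write $K=\log(\kappa)$ and $L=\log(1/\epsilon)$. Theorems~\ref{upper} and~\ref{lower} show that, for all $B\ge1/K$,
\begin{equation}
\label{main}
c\,\min\Bigl\{\frac m{\log(2m)},\ \Bigl(1+\frac L{K+B}\Bigr)e^{c\sqrt{K/B}}\Bigr\}
\le T\le
C\Bigl(1+\frac L{K+B}\Bigr)e^{C\sqrt{K/B}},
\end{equation}
where $c$ and $C$ are positive absolute constants. (Some cap in terms of $m$ is necessary, since $T\le m$.) For fixed $\epsilon$ and $m\ge\kappa$, this has three consequences:
\begin{enumerate}
\item A number of iterations independent of $\kappa$ requires on the order of $m^2\log(\kappa)$ bits. The preconditioner of~\cite{rokhlin-tygert,tygert} thus has the optimal order of size.
\item With one bit per entry, the optimal number of iterations is $\exp(\Theta(\sqrt{\log\kappa}))$.
\item The number of iterations can be made $\kappa^{o(1)}$ if and only if $B\log(\kappa)\to\infty$.
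\end{enumerate}

Analyses of low-precision preconditioners, such as~\cite{carson-dauzickaite,carson-higham}, proceed by bounding the condition number of the preconditioned matrix. That approach cannot give~(\ref{main}): for $B\le cK$, every format leaves a condition number of at least $\kappa^c$ on some input (Remark~\ref{condremark}). Our preconditioner instead gathers the spectrum into about $\sqrt{K/B}$ narrow clusters. The earlier lower bounds for preconditioning that we know of, such as~\cite{serra}, concern particular families of preconditioners.

Theorem~\ref{streaming} shows that the construction and the iterations can be carried out in finite precision, in passes over the columns of $A$. For example, if $n$, $\kappa$, and $1/\epsilon$ are powers of $m$, then $\bigoh(m^2/\sqrt{\log m})$ bits and $\exp(\bigoh(\log^{3/4}m))$ passes suffice. By comparison, regression in a single pass requires quadratic memory~\cite{dks}, and~\cite{ssv} asks, for randomly sampled data, whether less than quadratic memory forces a polynomial dependence on $\kappa$.

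We use several known ideas. Block diagonal preconditioners made of Schur complements appear in~\cite{mgw}. Polynomials adapted to several clusters appear in~\cite{axelsson,bsls}. Random rotations are used to reveal singular values in~\cite{ddh,hmt}. The hard matrices come from Brownian motion on the general linear group~\cite{jones,nrw}, and we adapt a comparison of gaps known for Dyson's Brownian motion (see Section~4.3 of~\cite{agz}). These matrices have random singular vectors and roughly geometric singular values, much like the test matrices in~\cite{tygert}.

The paper is arranged as follows: Section~\ref{notation} fixes the notation. Section~\ref{prelims} collects three lemmas. Section~\ref{algorithm} describes the construction of the preconditioner. Section~\ref{proofs} bounds the number of iterations. Section~\ref{costs} counts the bits and the passes. Section~\ref{optimality} proves the lower bound. Section~\ref{conclusions} discusses the scope of the results.

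\section{Notation}
\label{notation}

In this section, we list the conventions used below.

As in~\cite{tygert}, matrices are complex valued. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\lmin$ for the least eigenvalue, and $\preceq$ for the semidefinite order. Logarithms are natural. Throughout, $K=\log(\kappa)\ge1$ and $L=\log(1/\epsilon)\ge\log(2)$. The letters $c$ and $C$ denote positive absolute constants that may vary from line to line. A Gaussian matrix has independent standard complex normal entries.

We set $G=AA^*$. Rescaling $A$ does not change $t(A,M,\epsilon)$, so until Section~\ref{optimality} we assume that
\begin{equation}
\label{normal}
I\preceq G\preceq\kappa^2I.
\end{equation}

For a positive integer $J\le m$, we set $d=\lceil m/J\rceil$ and split $\{1,\dots,m\}$ into $J$ consecutive blocks whose sizes lie between $d/2$ and $d$. For a positive definite $H_{m\times m}$, we write $H^{(j)}$ for the Schur complement left after eliminating the first $j-1$ blocks, and $H^{(j)}_{ii}$ for its diagonal block with index $i\ge j$. The \emph{pivots} are $P_j=H^{(j)}_{jj}$. The quadratic form of $H^{(j)}$ arises from that of $H$ by minimizing over the eliminated coordinates. Hence, $H^{(j)}_{ii}$ increases with $H$ and decreases with $j$, and its eigenvalues lie between the extreme eigenvalues of $H$.

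\section{Preliminaries}
\label{prelims}

In this section, we discuss the conjugate gradient method, a scheme for rounding matrices, and the effect of a random rotation on pivots.

Applied to $Gy=b$ with the preconditioner $M$ and the initial guess $0$, the conjugate gradient method produces iterates $y_t$ and approximations $x_t=A^*y_t$ to $p$, with
\begin{equation}
\label{cg}
\|x_t-p\|=\min\bigl\{\|q(A^*MA)\,p\|:\ \deg q\le t,\ q(0)=1\bigr\}.
\end{equation}
As $b$ varies, $p$ ranges over the column span of $A^*$, on which the self-adjoint matrix $A^*MA$ has the same eigenvalues as $MG$. The following lemma is classical; see~\cite{greenbaum}.

\begin{lemma}
\label{cglemma}
Suppose that $\lambda_1,\dots,\lambda_m$ are the eigenvalues of $MG$.

Then, $t(A,M,\epsilon)\le\deg q$ for every polynomial $q$ with $q(0)=1$ and $\max_i|q(\lambda_i)|\le\epsilon$. Moreover, $t(A,M,\epsilon)\ge|\mathcal N|$ for every set $\mathcal N$ of indices of distinct eigenvalues such that
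\begin{equation}
\label{lagrange}
\sum_{i\in\mathcal N}\omega_i<\frac1\epsilon,\qquad\text{where}\quad
\omega_i=\prod_{j\in\mathcal N,\ j\ne i}|1-\lambda_i/\lambda_j|^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from~(\ref{cg}). For the second, let $\omega=\sum_i\omega_i$, and let $p$ be the unit vector with component $\sqrt{\omega_i/\omega}$ along the $i$th eigenvector for each $i\in\mathcal N$. If $\deg q<|\mathcal N|$, then Lagrange interpolation and the Cauchy-Schwarz inequality give
$1=q(0)\le\sum_i\omega_i|q(\lambda_i)|\le\omega\,\|q(A^*MA)\,p\|$.
\end{proof}

To \emph{round} a self-adjoint matrix $P_{r\times r}$ with parameter $\delta>0$, we start from any self-adjoint $P'$ whose entries are within $\delta/r$ of those of $P$. We move each of the $r^2$ real coordinates of $P'$ on and above the diagonal to a neighboring multiple of $\delta/\sqrt r$, independently and without bias. The following lemma shows that this costs no factor of $\log(r)$ in the number of bits.

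\begin{lemma}
\label{rounding}
Suppose that $\tilde P$ results from rounding $P_{r\times r}$ with parameter $\delta$.

Then, given $\delta$, the matrix $\tilde P$ can be recorded entry by entry in $\bigoh(r^2\log(2+\|P\|/\delta))$ bits. Moreover, for an absolute constant $c_1\ge1$,
\begin{equation}
\label{roundok}
\|\tilde P-P\|\le c_1\delta
\end{equation}
with probability at least $1-e^{-r}$.
\end{lemma}

\begin{proof}
The matrix $\tilde P$ is described by $r^2$ integers whose mean square is $\bigoh(1+\|P\|^2/\delta^2)$. A prefix code spends $\bigoh(\log(2+z^2))$ bits on the integer $z$, so the concavity of the logarithm gives the first claim. Next, $\|P'-P\|\le\delta$. For a unit vector $z$, Hoeffding's inequality bounds the probability that $|z^*(\tilde P-P')z|>s\delta$ by $2e^{-cs^2r}$. A union bound over a $\frac14$-net of the sphere, with at most $9^{2r}$ points, gives~(\ref{roundok}).
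\end{proof}

We will also use a standard consequence of Bernstein's inequality and the same net (see Chapter~4 of~\cite{vershynin}). There is an absolute integer $c_0\ge1$ such that, for a fixed matrix $Q$ and a Gaussian matrix $X$ with at most $r$ columns,
\begin{equation}
\label{gauss}
\bigl|\,\|QXz\|-\|Q\|_F\bigr|\le c_0\sqrt r\,\|Q\|\quad\text{for all unit vectors }z,
\end{equation}
with probability at least $1-2e^{-r}$.

The following lemma says that, after a random rotation, the least eigenvalue of each pivot controls the diagonal blocks that remain a bounded number of steps later.

\begin{lemma}
\label{rotation}
There are an absolute positive integer $a$ and an absolute constant $\Gamma\ge1$ with the following property. Suppose that $m\ge100^J$. Say that a unitary matrix $\Omega$ \emph{suits} $G$ if $H=\Omega^*G\Omega$ satisfies
\begin{equation}
\label{suits}
\|H^{(j+a)}_{ii}\|\le\Gamma\,\lmin(P_j)\qquad\text{whenever }j\ge1\text{ and }j+a\le i\le J.
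\end{equation}

Then, there is a list of $\bigoh(m^2K)$ unitary matrices, depending only on $m$, $J$, and $\kappa$, such that every $G$ satisfying~(\ref{normal}) is suited by at least four fifths of them.
\end{lemma}

\begin{proof}
We first fix $G$, $i$, and $j$, and draw $\Omega$ from the Haar measure. Let $k=4c_0^2d$ and $r=4c_0^2k$, and choose $a$ so that $ad/2\ge4c_0^2(r+d)$. Conditionally on the first $j-1$ block columns of $\Omega$, we have $H^{(j)}=Z^*SZ$, where $S$ is a fixed positive definite matrix and $Z$ is a Haar unitary matrix of order $N\ge ad/2$.

The first $r$ columns of $Z$ include block $j$ and lie within blocks $j,\dots,j+a-1$. We may generate these $r$ columns, followed by the columns $Z_2$ of block $i$, by applying the Gram-Schmidt process to a Gaussian matrix $X=(X_1\ X_2)$, where $X_1$ has $r$ columns. Let $X_0$ consist of the initial columns of $X_1$ that correspond to block $j$.

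Let $\mu$ be the $k$th greatest eigenvalue of $S$, and let the columns of $U$ be orthonormal eigenvectors for the $k$ greatest. Lowering these $k$ eigenvalues to $\mu$ gives a matrix $S_0\preceq S$ with $\|S_0\|=\mu$ and $s=\tr S_0\ge k\mu$. Five applications of~(\ref{gauss}) show that, with probability at least $1-10e^{-d}$, the singular values of $X$ lie in $[\sqrt N/2,\,2\sqrt N]$ and
\[
\sigma_{\min}(S_0^{1/2}X_0)\ge\frac{\sqrt s}2,\quad
\|S_0^{1/2}X\|\le C\sqrt s,\quad
\sigma_{\min}(X_1^*U)\ge\frac{\sqrt r}2,\quad
\|U^*X_2\|\le\sqrt r,
\]
where $\sigma_{\min}$ is the least singular value.

A unit vector in the span of block $j$ has the form $X_0z$ with $\|z\|\ge1/(2\sqrt N)$. Hence, $\lmin(P_j)\ge s/(16N)$.

Now let $z$ be a unit vector, and write $Z_2z=X_1z_1+X_2z_2$, so that $\|z_2\|\le2/\sqrt N$. The vector
\[
v=X_2z_2-X_1(U^*X_1)^\dagger\,U^*X_2z_2
\]
differs from $Z_2z$ by a combination of the first $r$ columns of $Z$. It satisfies $U^*v=0$, and it has the form $Xz'$ with $\|z'\|^2\le20/N$. Therefore,
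\[
z^*H^{(j+a)}_{ii}z\le v^*Sv=v^*S_0v\le Cs/N.
\]
For a suitable $\Gamma$, it follows that~(\ref{suits}) holds with $\Gamma/2$ in place of $\Gamma$, for all $i$ and $j$, with probability at least $1-10J^2e^{-d}\ge9/10$.

Finally, the matrices satisfying~(\ref{normal}) have a $\frac14$-net in the spectral norm with at most $(9\kappa^2)^{m^2}$ elements. Draw $\lceil Cm^2K\rceil$ independent Haar matrices. By Hoeffding's inequality, with positive probability every $G_0$ in the net satisfies~(\ref{suits}) with the constant $\Gamma/2$ for four fifths of them. If $\|G-G_0\|\le\frac14$, then $\frac34G_0\preceq G\preceq\frac54G_0$, and the monotonicity of Schur complements gives~(\ref{suits}) for $G$.
\end{proof}

\section{Description of the algorithm}
\label{algorithm}

Suppose that $J$ is a positive integer with $m\ge100^J$, and that $\ell\ge1$ is a real number. Set
\begin{equation}
\eta=e^{-\ell}/4,\qquad\theta=\eta^2/(8\Gamma).
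\end{equation}
We keep only the pivots of a block Cholesky factorization, round them, and multiply their inverses by widely separated weights. Specifically, we take the following four steps:

\begin{enumerate}
\item Draw $\Omega$ uniformly from the list in Lemma~\ref{rotation}, and let $P_1,\dots,P_J$ be the pivots of $H=\Omega^*G\Omega$.
\item For each $j$, round $P_j$ with the parameters $\delta=\kappa^2,\ \kappa^2/2,\ \kappa^2/4,\ \dots$, stopping at the first result $\tilde P_j$ with $\lmin(\tilde P_j)\ge c_1\delta/\eta$.
\item Set $\sigma_j=\kappa^2$ for $j\le0$, and, for $j=1,\dots,J$,
\begin{equation}
\label{weights}
\sigma_j=\min\{\sigma_{j-1},\,\lmin(\tilde P_j)\},\qquad
\gamma_j=\theta^j\,\sigma_j\,\sigma_{j-1}\cdots\sigma_{j-a}.
\end{equation}
\item Define the preconditioner
\begin{equation}
\label{precond}
M=\Omega\,W\,\Omega^*,\qquad W=\diag\bigl(\gamma_1\tilde P_1^{-1},\dots,\gamma_J\tilde P_J^{-1}\bigr).
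\end{equation}
\end{enumerate}

Only the index of $\Omega$ and the matrices $\tilde P_j$ need to be stored.

We call a run \emph{successful} if $\Omega$ suits $G$ and every rounding satisfies~(\ref{roundok}). In a successful run, Step~2 stops at the latest when $\delta\le\eta\,\lmin(P_j)/(2c_1)$. It therefore tries $\bigoh(K+\ell)$ values for each $j$, all of which satisfy
\begin{equation}
\label{deltalow}
\delta\ge\eta\,\lmin(P_j)/(4c_1).
\end{equation}
The stopping rule gives $\|\tilde P_j-P_j\|\le\eta\,\lmin(\tilde P_j)$, so that
\begin{equation}
\label{accurate}
(1-\eta)\tilde P_j\preceq P_j\preceq(1+\eta)\tilde P_j.
\end{equation}

\section{Proof of accuracy}
\label{proofs}

In this section, we prove Theorem~\ref{iterations}, which bounds the number of iterations required with the preconditioner~(\ref{precond}).

Let $s_j=\min_{1\le i\le j}\lmin(P_i)$, with $s_j=\kappa^2$ for $j\le0$. If $\Omega$ suits $G$, then, since $H^{(j)}_{ii}$ decreases with $j$,
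\begin{equation}
\label{lag}
\|H^{(j)}_{ii}\|\le\Gamma s_{j-a}\qquad\text{for }1\le j\le i\le J.
\end{equation}
We write $H_r$ and $W_r$ for the principal submatrices of $H$ and $W$ formed by the first $r$ blocks. The following lemma locates the preconditioned spectrum.

\begin{lemma}
\label{clusters}
Suppose that $\Omega$ suits $G$, and that~(\ref{accurate}) holds for $j=1,\dots,r$.

Then, every eigenvalue $\lambda$ of $W_rH_r$ satisfies $|1-\lambda/\gamma_j|\le e^{-\ell}$ for some $j\le r$.
\end{lemma}

\begin{proof}
Block elimination gives $H_r=F\diag(P_1,\dots,P_r)F^*$, where $F$ is block lower triangular with identity blocks on its diagonal, and $F_{ij}P_jF_{ij}^*\preceq H^{(j)}_{ii}$. Thus,
\[
W_r^{1/2}H_rW_r^{1/2}=(I+E)\,D\,(I+E)^*,
\]
where $D$ is block diagonal with the blocks $\gamma_j\tilde P_j^{-1/2}P_j\tilde P_j^{-1/2}$, and the only nonzero blocks of $E$ are
\[
E_{ij}=\sqrt{\gamma_i/\gamma_j}\ \tilde P_i^{-1/2}F_{ij}\tilde P_j^{1/2},\qquad i>j.
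\]
By~(\ref{accurate}), the eigenvalues of the $j$th block of $D$ lie in $[(1-\eta)\gamma_j,(1+\eta)\gamma_j]$.

The sequence $\sigma_j$ is nonincreasing, so $\sigma_{i-1}\cdots\sigma_{i-a}\le\sigma_j\cdots\sigma_{j-a+1}$ for $i>j$. Hence, $\gamma_i/\gamma_j\le\theta^{i-j}\sigma_i/\sigma_{j-a}$. Combining this with~(\ref{accurate}), (\ref{lag}), and the inequality $s_{j-a}\le(1+\eta)\sigma_{j-a}$, we obtain
\[
\|E_{ij}\|^2\le\theta^{i-j}\,\frac{\sigma_i}{\sigma_{j-a}}\cdot\frac1{\sigma_i}\cdot\frac{\Gamma(1+\eta)\sigma_{j-a}}{1-\eta}\le2\Gamma\theta^{i-j}.
\]
Summing over the block subdiagonals gives $\|E\|\le2\sqrt{2\Gamma\theta}=\eta$. By the Courant-Fischer principle, each eigenvalue of $W_rH_r$ is an eigenvalue of $D$ times a factor between $(1-\eta)^2$ and $(1+\eta)^2$. It remains to note that $|(1\pm\eta)^3-1|\le4\eta=e^{-\ell}$.
\end{proof}

We now construct a polynomial that is small on all the clusters. Each cluster increases its degree by a bounded factor on average, provided that $J\ell\ge K$.

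\begin{theorem}
\label{iterations}
Suppose that $\Omega$ suits $G$, and that~(\ref{accurate}) holds for $j=1,\dots,r$.

Then, there is a polynomial $q(\lambda)=\prod_{j\le r}(1-\lambda/\gamma_j)^{t_j}$, determined by $\gamma_1,\dots,\gamma_r$, $\ell$, and $\epsilon$, such that $|q|\le\epsilon$ on the spectrum of $W_rH_r$ and
\begin{equation}
\label{degree}
\deg q\le\Bigl(C+\frac{CK}{J\ell}\Bigr)^{J}\,\Bigl\lceil\frac L\ell\Bigr\rceil.
\end{equation}
In particular, after a successful run, $t(A,M,\epsilon)$ is at most the right-hand side of~(\ref{degree}).
\end{theorem}

\begin{proof}
For $i=r,r-1,\dots,1$, define
\[
\Phi_i=L+\sum_{j=i+1}^rt_j\log(2\gamma_i/\gamma_j),\qquad t_i=\lceil\Phi_i/\ell\rceil.
\]
Suppose that $|1-\lambda/\gamma_i|\le e^{-\ell}$. Since the weights decrease, $|1-\lambda/\gamma_j|$ is at most $1$ for $j<i$, and at most $2\gamma_i/\gamma_j$ for $j>i$. Hence, $|q(\lambda)|\le\exp(-\ell t_i+\Phi_i-L)\le\epsilon$. By Lemma~\ref{clusters}, this covers the spectrum.

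Let $N_i=t_i+\dots+t_r$ and $g_i=\log(2\gamma_i/\gamma_{i+1})$. Then $\Phi_i\le\Phi_{i+1}+g_iN_{i+1}$, so that
\[
t_i\le1+t_{i+1}+g_iN_{i+1}/\ell,\qquad N_i\le(3+g_i/\ell)\,N_{i+1}.
\]
Since $\frac12\le\sigma_j\le\kappa^2$, it follows from~(\ref{weights}) that $\sum_{i<r}g_i\le C(J\ell+K)$. Set $g_i=0$ for $r\le i\le J$, and apply the inequality of arithmetic and geometric means to $\prod_{i\le J}(3+g_i/\ell)$. As $N_r=\lceil L/\ell\rceil$, this gives~(\ref{degree}). The last claim follows from Lemma~\ref{cglemma}, since $MG$ is similar to $WH$.
\end{proof}

\begin{remark}
The proof uses the matrices $\tilde P_j$ only through~(\ref{accurate}). For $\ell=1$, they may therefore be computed from a sketch of $A$ with sufficiently small constant distortion, as in~\cite{tygert}, without forming $G$. The number of iterations is then at most $(C+CK/J)^J\lceil L\rceil$.
\end{remark}

\section{Computational costs}
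\label{costs}

In this section, we count the bits in the preconditioner, and then the passes needed to construct and use it.

In a successful run, (\ref{lag}) gives $\cond(P_j)\le\Gamma s_{j-a}/s_j$. The product of these bounds telescopes, so that
\begin{equation}
\sum_{j=1}^J\log\cond(P_j)\le J\log(\Gamma)+2aK.
\end{equation}
By Lemma~\ref{rounding} and~(\ref{deltalow}), every rounding of $P_j$ occupies $\bigoh(d^2(\ell+\log\cond(P_j)))$ bits. The values of $\delta$ and the index of $\Omega$ take $\bigoh(J\log(K+\ell)+\log m)$ further bits. Thus, for an absolute constant $C_1\ge1$, the preconditioner occupies at most
\begin{equation}
\label{bits}
C_1\,m^2\,\frac{K+J\ell}{J^2}
\end{equation}
bits. One factor of $J$ is saved because only diagonal blocks are kept. The other is saved because the pivots share the range of magnitudes among them.

Combining~(\ref{degree}) and~(\ref{bits}) gives the upper bound in~(\ref{main}).

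\begin{theorem}
\label{upper}
Suppose that $B\ge1/K$.

Then,
\[
T(m,\kappa,\epsilon,B)\le C\Bigl(1+\frac L{K+B}\Bigr)e^{C\sqrt{K/B}}.
\]
\end{theorem}

\begin{proof}
Let $J=\lceil2C_1\sqrt{K/B}\,\rceil$ and $\ell=BJ/(2C_1)$. If $m<100^J$, then the bound $T\le m$ suffices. Otherwise, note that $\ell\ge\sqrt{KB}\ge1$, that~(\ref{bits}) is at most $Bm^2$, and that $J\ell\ge\max\{K,B/(2C_1)\}$. Every $G$ admits a successful run. Let $\mathcal M$ consist of the outputs of all successful runs, so that $|\mathcal M|\le2^{Bm^2}$. Theorem~\ref{iterations} gives $T\le C^J(1+L/\ell)$, and $1/\ell\le CJ/(K+B)$.
\end{proof}

For the next theorem, we use the customary model for lower bounds on memory (see~\cite{dks,ssv}). An algorithm reads $b$, and then reads the columns $a_1,\dots,a_n$ of $A$ in a number of passes. We count the bits that it retains from one column to the next. It may update them by any randomized rule, which may depend on $m$, $n$, $\kappa$, and $\epsilon$; the list in Lemma~\ref{rotation} is part of this rule. It emits the entries of $x$ during the last pass.

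\begin{theorem}
\label{streaming}
There is an absolute constant $C_2$ with the following property. Suppose that $J$ is an integer with $1\le J\le K$, and that $m\ge C_2^J\Lambda$, where $\Lambda=\log(n\kappa/\epsilon)$. Suppose further that $A$ satisfies~(\ref{normal}) and that $\|b\|=1$.

Then, an algorithm that retains $\bigoh(m^2K/J^2)$ bits and makes at most $C_2^J\Lambda^3$ passes produces $x$ with $\|x-p\|\le\epsilon\,\|p\|$, with probability at least $3/4$.
\end{theorem}

\begin{proof}
We run the algorithm of Section~\ref{algorithm} with $\ell=1+K/J$, so that $J\ell\le2K$, and halt if a budget is exceeded. The run fails with probability at most $\frac15+\bigoh(JK)\,e^{-d/2}\le\frac14$. We describe how to carry out a successful run.

One pass multiplies a stored vector by $H=\sum_i(\Omega^*a_i)(\Omega^*a_i)^*$, or by any submatrix of $H$. Suppose that $\tilde P_1,\dots,\tilde P_r$ are known. To solve $H_ry=f$ with $\|f\|\le\kappa^2$, start from $y=0$ and perform the update
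\begin{equation}
\label{richardson}
y\leftarrow y+\gamma_j^{-1}W_r(f-H_ry)
\end{equation}
$t_j$ times for each $j\le r$. This multiplies the error by $q(W_rH_r)$. By Theorem~\ref{iterations}, $t\le C^J\Lambda/\ell$ updates give any prescribed accuracy of the form $e^{-\bigoh(\Lambda)}$.

We have $\|\gamma_j^{-1}W_r\|\le2\gamma_1/\gamma_r=e^{\bigoh(K)}$, so each update magnifies the iterate and the earlier rounding errors by at most $e^{\bigoh(K)}$. Fixed-point words of length $w=\bigoh(Kt+\Lambda)\le C^J\Lambda$ therefore suffice, even though the partial sums are rounded after each column. One solve thus takes $t$ passes and $\bigoh(mw)$ bits.

A column of the next pivot $P_{r+1}$ is obtained from two products with $H$ and one solve with $H_r$. By~(\ref{deltalow}), the accuracy needed for rounding it is $e^{-\bigoh(\Lambda)}$. We process $\lfloor m/(Jw)\rfloor\ge1$ columns at a time, append their rounded entries to the record of $\tilde P_{r+1}$, and discard the accurate columns. One rounding of a pivot then takes $\bigoh(w(t+2))$ passes and $\bigoh(m^2/J)$ bits of working storage. There are $\bigoh(JK)$ roundings, and by~(\ref{bits}) the records occupy $\bigoh(m^2K/J^2)$ bits. Since $J\le K$, this also bounds the working storage.

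Finally, we solve $Hy=\Omega^*b$ and emit the numbers $a_i^*\Omega y$ in one more pass.
\end{proof}

\section{Proof of optimality}
\label{optimality}

In this section, we prove Theorem~\ref{lower}, the lower bound in~(\ref{main}). We construct a random matrix for which no fixed preconditioner is better than the identity. We then show that the identity succeeds so rarely that even $2^{Bm^2}$ attempts are likely to fail.

Let $Z(s)$ be an $m\times m$ matrix of independent complex Brownian motions with $\mathbb E|Z_{ij}(s)|^2=s$. Let $Y(s)$ be the almost surely invertible solution of
\begin{equation}
dY=2^{-1/2}\,dZ\;Y,\qquad Y(0)=I.
\end{equation}
Fix $\tau>0$, and take $A=Y(\tau)^*Q$, where $Q_{m\times n}$ is any matrix with orthonormal rows. Then $MG$ is similar to $Y(\tau)MY(\tau)^*$. Let $u(M)\in\mathbb R^m$ list the logarithms of its eigenvalues in nonincreasing order. On the chamber $u_1>\dots>u_m$, we use the quantities
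\[
\rho_i=\frac{m+1}2-i,\quad
\Delta(u)=\prod_{i<j}(u_i-u_j),\quad
\phi(s)=-\log(1-e^{-|s|}),\quad
\mathcal E(u)=\sum_{i<j}\phi(u_i-u_j).
\]

The following lemma is known (see~\cite{jones,nrw}); we derive it in order to fix the normalizations.

\begin{lemma}
\label{brownian}
Suppose that $M$ has distinct eigenvalues $e^{\mu_1}>\dots>e^{\mu_m}$.

Then, $u(M)$ is distributed as the value at time $\tau$ of the solution of
\begin{equation}
\label{sde}
du_i=dz_i+\frac12\sum_{j\ne i}\coth\Bigl(\frac{u_i-u_j}2\Bigr)\,ds,\qquad u(0)=\mu,
\end{equation}
where the $z_i$ are independent standard real Brownian motions. This solution stays in the chamber. Moreover, $u(I)$ has the density
\begin{equation}
\label{density}
(2\pi\tau)^{-m/2}\,\frac{\Delta(u)}{\Delta(\tau\rho)}\,
\exp\Bigl(-\frac{\|u-\tau\rho\|^2}{2\tau}-\mathcal E(u)\Bigr).
\end{equation}
This is also the density of the eigenvalues of $\tau\diag(\rho)+\sqrt\tau\,X$, where $X$ is drawn from the Gaussian unitary ensemble with entries of variance $1$.
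\end{lemma}

\begin{proof}
The matrix $S=YMY^*$ satisfies $dS=2^{-1/2}(dZ\,S+S\,dZ^*)+\frac12\tr(S)\,I\,ds$. Until its eigenvalues collide, second-order perturbation theory gives
\[
d\lambda_i=\lambda_i\,dz_i+\frac12\Bigl(\sum_j\lambda_j+\sum_{j\ne i}\frac{\lambda_i^2+\lambda_j^2}{\lambda_i-\lambda_j}\Bigr)ds,
\]
and It\^o's formula for $\log(\lambda_i)$ gives~(\ref{sde}). The drift in~(\ref{sde}) is $\nabla\log h$, where
\[
h(u)=\prod_{i<j}2\sinh\Bigl(\frac{u_i-u_j}2\Bigr)=\det\bigl(e^{u_i\rho_j}\bigr)=e^{\langle\rho,u\rangle-\mathcal E(u)}.
\]
The Laplacian of $h$ is $\|\rho\|^2h$. By Girsanov's theorem and the formula of~\cite{karlin} for noncolliding Brownian motions, the solution killed on leaving the chamber has at time $\tau$ the density
\begin{equation}
\label{km}
e^{-\tau\|\rho\|^2/2}\,\frac{h(u)}{h(\mu)}\,\det\bigl(g(u_i-\mu_j)\bigr),
\end{equation}
where $g$ is the centered normal density of variance $\tau$. By the antisymmetry of $h$, the integral of~(\ref{km}) over the chamber is
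\[
e^{-\tau\|\rho\|^2/2}\,h(\mu)^{-1}\int_{\mathbb R^m}h(u)\prod_ig(u_i-\mu_i)\,du=1.
\]
Thus, no collision occurs.

As $\mu\to0$, the ratio $\det(e^{u_i\mu_j/\tau})/h(\mu)$ tends to $\Delta(u)/\Delta(\tau\rho)$, so~(\ref{km}) tends to~(\ref{density}). The latter equals $\det(g(u_i-\tau\rho_j))\,\Delta(u)/\Delta(\tau\rho)$, which is the density of the eigenvalues of $\tau\diag(\rho)+\sqrt\tau\,X$ (see~\cite{johansson}). Since $u(M)\to u(I)$ as $M\to I$, Scheff\'e's lemma completes the proof.
\end{proof}

The following lemma shows that a preconditioner chosen independently of $A$ can only spread the spectrum.

\begin{lemma}
\label{domination}
Suppose that $M$ is a fixed positive definite matrix.

Then, there is a coupling of vectors $u$ and $u'$, distributed as $u(M)$ and $u(I)$, such that $u_i-u_{i+1}\ge u'_i-u'_{i+1}$ for all $i<m$.
\end{lemma}

\begin{proof}
Suppose first that $M$ has distinct eigenvalues. Solve~(\ref{sde}) with the same Brownian motions from $\mu$ and from $\alpha\mu$, where $0<\alpha<1$. With $f(s)=\frac12\coth(s/2)$, the drift of the gap $y_i=u_i-u_{i+1}$ is
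\[
2f(y_i)+\sum_{j>i+1}\bigl[f(u_{i+1}-u_j+y_i)-f(u_{i+1}-u_j)\bigr]
+\sum_{j<i}\bigl[f(u_j-u_i+y_i)-f(u_j-u_i)\bigr].
\]
Since $f$ is convex on $(0,\infty)$, this drift is nondecreasing in every gap other than $y_i$.

The noise cancels in the difference of the two vectors of gaps. Integrating the Jacobian of the drift along the segment between them, we see that the difference solves a linear differential equation whose coefficients are continuous, and nonnegative off the diagonal. Such an equation preserves the nonnegativity of all coordinates. Hence, the gaps of $u(M)$ dominate those of $u(M^\alpha)$.

For general $M$, take matrices $M_k\to M$ with distinct eigenvalues, and $\alpha=1/k$, so that $M_k^{1/k}\to I$. The marginals of the resulting couplings converge, and any weak limit point is the desired coupling.
\end{proof}

The following lemma shows that compression and clustering of the spectrum are both very unlikely.

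\begin{lemma}
\label{energy}
Suppose that $u=u(I)$ and $\tau=R/m$.

Then, $u_1-u_m\le R+8\sqrt R$ with probability at least $1/2$. Moreover, for every $\beta>0$, the inequality
\begin{equation}
\label{typical}
\frac{\|u-\tau\rho\|^2}{8\tau}+\mathcal E(u)\le\beta m^2
\end{equation}
fails with probability at most $2^m\exp((\pi^2/R-\beta)m^2)$.
\end{lemma}

\begin{proof}
For $X$ as in Lemma~\ref{brownian}, the expected greatest eigenvalue is at most $2\sqrt m$, so the expected diameter of the spectrum is at most $4\sqrt m$. Markov's inequality gives the first claim.

Let $v=u-\tau\rho$. The inequality $\log(1+s)\le s$, and Hilbert's inequality $|\sum_{i\ne j}v_iv'_j/(j-i)|\le\pi\|v\|\,\|v'\|$ with $v'=(1,\dots,1)$, give
\[
\log\frac{\Delta(u)}{\Delta(\tau\rho)}\le\sum_{i<j}\frac{v_i-v_j}{\tau(j-i)}
\le\frac{\pi\sqrt m\,\|v\|}\tau\le\frac{\|v\|^2}{4\tau}+\frac{\pi^2m}\tau.
\]
Substituting this into~(\ref{density}), we obtain
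\[
\mathbb E\exp\Bigl(\frac{\|v\|^2}{8\tau}+\mathcal E(u)\Bigr)
\le e^{\pi^2m/\tau}\int_{\mathbb R^m}(2\pi\tau)^{-m/2}e^{-\|v\|^2/(8\tau)}\,dv=2^m\,e^{\pi^2m^2/R}.
\]
Markov's inequality gives the second claim.
\end{proof}

The following deterministic lemma extracts interpolation nodes from any spectrum satisfying~(\ref{typical}).

\begin{lemma}
\label{nodes}
Suppose that $\tau=R/m$, that $R\beta\ge10$, and that $u$ satisfies~(\ref{typical}). Set
\begin{equation}
\label{nuw}
\nu=\max\Bigl\{1,\Bigl\lfloor\frac{\sqrt{R/\beta}}{1000}\Bigr\rfloor\Bigr\},\qquad
w=\max\bigl\{100\sqrt{R\beta},\ 5000\beta\bigr\},
\end{equation}
and suppose further that $m\ge8\nu$.

Then, the numbers $\lambda_i=e^{u_i}$ satisfy~(\ref{lagrange}) for a set $\mathcal N$ with
\begin{equation}
\label{count}
|\mathcal N|\ge\min\Bigl\{\frac m{32\nu},\ 2^{\nu-2}\Bigl(1+\frac Lw\Bigr)\Bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
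Note that $w\ge300$ and $w\ge5000\beta\nu$, and that $w=100\sqrt{R\beta}$ if $\nu\ge2$.

We first find $\nu$ separated groups of indices. Call $i$ \emph{good} if
\begin{equation}
\label{good}
|u_i-\tau\rho_i|\le6\sqrt{R\beta}\qquad\text{and}\qquad\sum_{j\ne i}\phi(u_i-u_j)\le8\beta m.
\end{equation}
By~(\ref{typical}), each condition fails for at most $m/4$ indices. Let $N=\lfloor m/(4\nu)\rfloor\ge2$, so that $N\ge m/(8\nu)$ and $N-1\ge m/(12\nu)$. List the good indices in order of increasing $u_i$, cut the beginning of the list into $2\nu$ consecutive groups of $N$, and keep every other group. Number the retained groups $1,\dots,\nu$ in that order. If $i$ and $j$ lie in groups whose numbers differ by $s\ge1$, then $|i-j|\ge(2s-1)N$ and $\tau N\ge R/(8\nu)\ge125\sqrt{R\beta}$. Therefore,
\begin{equation}
\label{separated}
|u_i-u_j|\ge\bigl(125(2s-1)-12\bigr)\sqrt{R\beta}\ge sw.
\end{equation}

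Next, we show that for every positive integer $r\le\lceil N/2\rceil$, each group has a subset $\mathcal S$ of size $r$ with
\begin{equation}
\label{within}
\sum_{j\in\mathcal S,\ j\ne i}\phi(u_i-u_j)\le\frac{(r-1)w}{12}\qquad\text{for all }i\in\mathcal S.
\end{equation}
By~(\ref{good}), the mean of $\phi(u_i-u_j)$ over ordered pairs of distinct members of the group is at most $8\beta m/(N-1)\le96\beta\nu\le w/48$. Hence, for some subset of size $2r-1$, the sum over its ordered pairs is at most $(2r-1)(2r-2)w/48$. The $r$th smallest of the $2r-1$ sums with $i$ fixed is at most $1/r$ times this total. Keeping the $r$ indices with the smallest sums gives~(\ref{within}).

Now let $r_1=\min\{1+\lfloor L/w\rfloor,\lceil N/2\rceil\}$ and $r_k=2^{k-1}r_1$. For each $k\le\nu$ with $r_k\le\lceil N/2\rceil$, select $r_k$ indices from group $k$ as in~(\ref{within}). Let $\mathcal N$ be the union of these sets. The largest of them has at least $\min\{N/4,\,2^{\nu-1}(1+\lfloor L/w\rfloor)\}$ elements, which gives~(\ref{count}).

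It remains to check~(\ref{lagrange}). We have
\begin{equation}
\label{logweight}
\log\omega_i=\sum_{j\in\mathcal N,\ j\ne i}\phi(u_i-u_j)-\sum_{j\in\mathcal N,\ u_j<u_i}(u_i-u_j).
\end{equation}
Suppose that $i$ lies in group $k$. By~(\ref{separated}) and the bound $\phi(s)\le2e^{-s}$ for $s\ge1$, the other groups contribute at most $\sum_{s\ge1}2^{s+2}r_ke^{-sw}\le r_k/1000$ to the first sum in~(\ref{logweight}).

If $k\ge2$, then group $k-1$ contributes at least $wr_k/2$ to the second sum. Thus, $\log\omega_i\le-wr_k/3\le-100r_k$, and the weights from all such groups add up to less than $1/100$.

For $k=1$, we have $r_1-1\le L/w\le L/300$, so the weights add up to at most
\[
r_1\exp(L/12+r_1/1000)\le\exp(L/10+1/1000).
\]
Altogether, $\sum_i\omega_i\le1.02\,e^{L/10}<e^L$, since $L\ge\log(2)$.
\end{proof}

Together, Lemmas~\ref{cglemma}, \ref{domination}, \ref{energy}, and~\ref{nodes} give the lower bound in~(\ref{main}).

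\begin{theorem}
\label{lower}
Suppose that $B\ge1/K$.

Then,
\[
T(m,\kappa,\epsilon,B)\ge c\,\min\Bigl\{\frac m{\log(2m)},\ \Bigl(1+\frac L{K+B}\Bigr)e^{c\sqrt{K/B}}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Since $T\ge1$, we may assume that $m$ exceeds any given absolute constant. Let $R=K/64$, $\tau=R/m$, and $\beta=640B$, so that $R\beta\ge10$. The numbers in~(\ref{nuw}) satisfy $\nu\ge c\sqrt{K/B}$ and $w\le C(K+B)$.

Suppose first that $\nu\le\lceil\log_2m\rceil$. Then $m\ge8\nu$ and $B\ge c/\nu^2\ge1/m$. Let $\mathcal M$ be a set of at most $2^{Bm^2}$ preconditioners. Call a vector $u$ \emph{hard} if it satisfies the conclusion of Lemma~\ref{nodes}. Enlarging the gaps of $u$ cannot decrease any $|1-e^{u_i-u_j}|$, so it preserves hardness. By Lemmas~\ref{domination}, \ref{energy}, and~\ref{nodes}, and since $\pi^2/R\le632B$,
\[
\Pr\{u(M)\text{ is not hard}\}\le\Pr\{u(I)\text{ is not hard}\}\le2^me^{-8Bm^2}
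\]
for each $M\in\mathcal M$. The sum of these probabilities is at most $e^{-6Bm^2}<1/2$.

On the other hand, with probability at least $1/2$,
\[
2\log\cond(A)=u_1(I)-u_m(I)\le K/64+\sqrt K\le2K.
\]
Hence, there is a matrix $A$ with $\cond(A)\le\kappa$ for which $u(M)$ is hard for all $M\in\mathcal M$. By Lemma~\ref{cglemma}, $T$ is at least the right-hand side of~(\ref{count}), which proves the theorem in this case.

If $\nu>\lceil\log_2m\rceil$, increase $B$ until $\nu=\lceil\log_2m\rceil$. This can only decrease $T$, and~(\ref{count}) then gives $T\ge cm/\log(2m)$.
\end{proof}

\begin{remark}
\label{condremark}
For $m\ge4$, there are two good indices at least $m/4$ apart, so~(\ref{typical}) implies that $u_1-u_m\ge R/4-12\sqrt{R\beta}$. This property, too, survives the enlargement of gaps. Suppose that $\max\{1/K,1/m\}\le B\le cK$. The same union bound then gives, for every $\mathcal M$ in~(\ref{defT}), a matrix $A$ with $\cond(A)\le\kappa$ such that $\cond(M^{1/2}GM^{1/2})\ge e^{R/8}=\kappa^{1/512}$ for all $M\in\mathcal M$. In this range, estimates based on the condition number alone remain polynomial in $\kappa$.
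\end{remark}

\section{Conclusion}
\label{conclusions}

This article determines, up to constant factors in front and in the exponent, the number of conjugate gradient iterations attainable with a preconditioner of a given size. Only $G$ enters the bounds in~(\ref{main}), so they apply equally to positive definite systems and to overdetermined least-squares problems, with the error measured in the energy norm.

The results have two limitations. First, the constants are large and the vectors in Theorem~\ref{streaming} are kept in long words, so we make no claim about speed in practice. Second, Theorem~\ref{lower} allows every encoding of the preconditioner, but it covers only methods whose iterates lie in the Krylov spaces of one positive definite preconditioner chosen before $b$ is known. We have not proved it for algorithms that use their $Bm^2$ bits in other ways, and in particular it does not show that Theorem~\ref{streaming} is optimal. Whether such algorithms can improve on $\exp(c\sqrt{K/B})$ remains open.

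\end{document}
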